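# How far is quantum tomography from classical tomography?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum homodyne tomography is classical tomography with a density that may take negative values. We ask how much evidence of this negativity one observation can carry, measured by the Kullback–Leibler divergence from the nearest classical law. For states with mean photon number at most $N$, and a freely chosen distribution of the phase, the maximum is of exact order $\log N$. In fact a single observation can reject all classical models at level $N^{-c}$, with power $1-N^{-c}$. For the customary uniform phase the evidence is at most $\log\log N+C$, whatever the state. With detectors of efficiency $\eta>1/2$ these results hold with $N$ replaced by $\min\{N,\eta/(1-\eta)\}$.

## 1. Introduction

An experimenter who reconstructs the Wigner function of a light pulse often hopes to see it dip below zero. Artiles, Gill and Guţă (2005) made this possibility the starting point of their account of the experiment. In classical tomography one draws a point from a density on the plane, picks a direction uniformly at random, and records the direction and the projection of the point. The quantum model has the same formula for the law of the data, but its "density" is a Wigner function and can be negative in places.

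How much difference does this make to the data? There are reasons to expect very little. Integration along lines averages the negative patches against the positive ones, and smoothing on the scale of the vacuum removes them altogether. One might therefore guess that every quantum law overlaps substantially with some classical law, so that negativity can be established only by accumulating observations. We study the question through the divergence from the nearest classical law. This is the *statistical strength* that van Dam, Gill and Grünwald (2005) used to compare Bell experiments.

Physicists have proposed a number of tests of negativity based on homodyne data; see Fresta, Borregaard and Sørensen (2015) and Semenov and Klimov (2020). The closest to our question is due to Tsirelson (2006). It uses three phases and an event whose classical probability is at most $2/3$. The largest quantum probability of that event lies between $0.709$ and $0.731$ (Zaw and Scarani, 2024).

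A related question has a long history in harmonic analysis. In its phase space form, the Mizohata–Takeuchi conjecture asserted that the quantum expectation of a nonnegative weight is at most a constant times its largest classical expectation (Bennett et al., 2024). Cairo (2025) disproved the conjecture; see also Cairo and Zhang (2025) and Bennett et al. (2026). Cairo et al. (2026) then used totally real number fields to show that it fails by a power for the parabola. These theorems concern the ratio of two expectations, both of which may be tiny. A useful test needs an event that actually happens. Our results show that the distinction matters: with uniform phases the ratio can be a power of $N$, while the strength is $O(\log\log N)$.

We have two main results. The first is that the guess above is wrong when the experimenter chooses the distribution of the phase. There is a pure state with fewer than $N$ photons, and an event of probability at least $1-N^{-c}$, which has probability at most $N^{-c}$ under every classical model. The resulting strength, of order $\log N$, is best possible up to a constant factor. The state is a quasiperiodic version, in the manner of Meyer (1972), of the grid states of Gottesman, Kitaev and Preskill (2001). The idea of obtaining a power from number fields of growing degree comes from the recent counterexamples to the unit distance and sum-product conjectures (see Bloom et al., 2026), and is shared with Cairo et al. (2026). We combine it with a congruence modulo 2, which confines almost all the probability at each of the chosen phases.

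The second result is that uniform phases lose almost all of this evidence. To each state we attach an explicit classical source whose law is within $\chi^2$-divergence $C\log N$ of the quantum law. The nearest estimates we know are those of Carbery, Iliopoulou and Wang (2024). They bound the quantum expectation of a weight by classical averages of a power of the weight, and lose a factor $N^\varepsilon$. Schippa (2026) has related weighted estimates with polylogarithmic loss. Our proof, in the spirit of the virial identities of Planchon and Vega (2009), differentiates a Fisher information twice with respect to the phase. We do not know whether the strength under uniform phases is actually bounded.

Section 2 formulates the problem. Section 3 constructs the test and Section 4 proves the upper bounds. Section 5 adds detector noise and combines the results in one statement. We end with some open problems.

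## 2. Physical background

### 2.1. Summary of the statistical problem

A state $\rho$ is a positive operator of trace one on $L^2(\mathbb R)$. Let $\mathbf Q$ be multiplication by $x$, let $\mathbf P=-i\,d/dx$, and let $\mathbf N=(\mathbf Q^2+\mathbf P^2-1)/2$ be the photon number operator. Its eigenvectors are the Hermite functions $\psi_0,\psi_1,\dots$, and $\operatorname{Tr}\rho\mathbf N$ is the mean photon number. At phase $\phi$ the detector measures $\mathbf Q\cos\phi+\mathbf P\sin\phi$, and the result $X$ has a density $p_\rho(x|\phi)$.

The phase $\Phi$ is drawn from a distribution $\nu$ on $[0,\pi]$, called the *design*. We say that $\nu$ has density at most $M$ if $\nu\le M\,d\phi/\pi$. Thus $M=1$ gives the uniform design. We write $P_\rho$ for the law of $(X,\Phi)$.

A *classical source* is any probability measure $\mu$ on $\mathbb R^2$, with no restriction on its moments or smoothness. Put $e_\phi=(\cos\phi,\sin\phi)$, and let $R_\mu$ be the law of $(Z\cdot e_\Phi,\Phi)$, where $Z\sim\mu$ is independent of $\Phi$. The test which rejects the classical model on an event $A$ has level

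$$\ell(A)=\sup_\mu R_\mu(A)=\sup_{z\in\mathbb R^2}\nu\{\phi:(z\cdot e_\phi,\phi)\in A\}.$$

The *strength* of the experiment is

$$S(\rho,\nu)=\inf_\mu \mathrm{KL}(P_\rho\,\|\,R_\mu).$$

For any event $A$, and any classical source with projection densities $q(x|\phi)$,

$$P_\rho(A)\log\frac1{\ell(A)}-\log2\ \le\ S(\rho,\nu)\ \le\ \log\iint\frac{p_\rho(x|\phi)^2}{q(x|\phi)}\,dx\,\nu(d\phi).\tag{1}$$

The first inequality follows by reducing the data to the indicator of $A$, and the second is Jensen's inequality. Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line.

### 2.2. Rotation and smoothing

Write $\rho=\sum_m|u_m\rangle\langle u_m|$ with unnormalized vectors $u_m$, and put $u_m(\cdot,\phi)=e^{-i\phi\mathbf N}u_m$. Primes will denote derivatives in $x$ and dots derivatives in $\phi$. Define

$$p=\sum_m|u_m|^2,\qquad j=\sum_m\operatorname{Im}(u_m^*u_m'),\qquad \kappa=\sum_m|u_m'|^2 .$$

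Then $p=p_\rho(x|\phi)$. With $E=2\operatorname{Tr}\rho\mathbf N+1$, we have for each $\phi$

$$j^2+\tfrac14p'^2\le p\kappa,\qquad \int(\kappa+x^2p)\,dx=E,\tag{2}$$

the inequality being Cauchy–Schwarz. If $\rho$ involves only finitely many Hermite functions, the equation $i\dot u=\frac12(-u''+x^2u-u)$ gives the conservation laws

$$\dot p=-j',\qquad \partial_\phi j=-(\kappa-\tfrac14p'')'-xp.\tag{3}$$

Let $G_s$ be the centred normal density of variance $s$. Put $p_s=G_s*p$ and $p_0=p$, all convolutions being in $x$. Then $p_s$ belongs to the state $\rho_s$ obtained by displacing $\rho$ in the plane by a random $N(0,sI)$ vector. The Wigner function of $\rho_{1/2}$ is the Husimi function of $\rho$, which is a probability density (Leonhardt, 1997). Hence $p_s$ comes from a classical source whenever $s\ge1/2$.

## 3. Testing with chosen phases

We shall build a state for which the result of measuring $\mathbf Q+\alpha^2\mathbf P$ is, in a suitable sense, congruent to $\alpha/2$. A classical point could imitate this only by solving a quadratic equation in $\alpha$ modulo 2. Over the integers this is no obstacle, since there are only two residues. We therefore take $\alpha$ in a ring with larger residue fields.

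In this section $X$, $\mathbf Q$, $\mathbf P$ and the classical plane are all divided by $\sqrt{2\pi}$. This changes no levels or powers. In the new units $\mathbf P=(2\pi i)^{-1}d/dx$ and $\mathbf N+\frac12=\pi(\mathbf Q^2+\mathbf P^2)$.

### 3.1. The phases

We use two published results.

* A real quadratic field with at least eight ramified primes has an infinite 2-class field tower, unramified at all places including the real ones (Golod and Shafarevich; see Roquette, 1967).
* The covering radius of a lattice in $\mathbb R^g$, multiplied by the length of a shortest nonzero vector of its dual, is at most $g/2$ (Banaszczyk, 1993).

Apply the first to $\mathbb Q(D)$, where

$$D^2=5\cdot13\cdot17\cdot29\cdot37\cdot41\cdot53\cdot73\equiv5\pmod 8 .$$

An infinite pro-2 group has open subgroups of every index that is a power of 2. So for each $g=2,4,8,\dots$ there is a totally real field of degree $g$ which contains $D$ and has the odd discriminant $D^g$. Let $\mathcal O$ be its ring of integers. The prime 2 is unramified, and it is inert in $\mathbb Q(D)$. Therefore

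$$2\mathcal O\text{ is a product of at most }g/2\text{ distinct prime ideals.}\tag{4}$$

We identify a field element $y$ with the vector $(y_1,\dots,y_g)$ of its real conjugates. Then $\mathcal O$ is a lattice of covolume $D^{g/2}$. Its dual $\mathcal O^*$ is the inverse different, a fractional ideal containing $\mathcal O$ with index $D^g$. Taking norms gives

$$\prod_l|\xi_l|\ge1\quad(0\ne\xi\in\mathcal O),\qquad \prod_l|y_l|\ge D^{-g}\quad(0\ne y\in\mathcal O^*).\tag{5}$$

Thus $\mathcal O$ is $1$-separated and $\mathcal O^*$ is $D^{-1}$-separated in the maximum norm. For a $\delta$-separated set $Y$, a centre $x\in\mathbb R^g$ and widths $b_l>0$,

$$\sum_{y\in Y}\exp\Big(-\frac\pi2\sum_l\frac{(y_l-x_l)^2}{b_l^2}\Big)\le\prod_l\Big(2+\frac{2b_l}\delta\Big).\tag{6}$$

To see this, tile $\mathbb R^g$ by half-open cubes of side $\delta$, each containing at most one point of $Y$, and compare with an integral in each coordinate.

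By (5) and the inequality of arithmetic and geometric means, nonzero vectors of $\mathcal O^*$ have length at least $\sqrt g/D$. Hence $2\mathcal O$ has covering radius at most $D\sqrt g$. We can therefore choose a set $\mathcal A$ of representatives of the $2^g$ classes of $\mathcal O/2\mathcal O$, all of length at most $D\sqrt g$. Writing $b_l^\alpha=1+\alpha_l^2$, we have for $\alpha\in\mathcal A$

$$b_1^\alpha\le1+D^2g,\qquad\prod_lb_l^\alpha\le(1+D^2)^g.\tag{7}$$

Our phases are $\phi_\alpha=\arctan\alpha_1^2$. Distinct $\alpha,\beta\in\mathcal A$ satisfy $\alpha\ne\pm\beta$. Applying (5) to $\alpha^2-\beta^2$, and using $|\alpha_l^2-\beta_l^2|\le b_l^\alpha b_l^\beta$, we get

$$|\sin(\phi_\alpha-\phi_\beta)|\ge\frac{|\alpha_1^2-\beta_1^2|}{b_1^\alpha b_1^\beta}\ge(1+D^2)^{-2g}.\tag{8}$$

Finally let $r$ be a large integer, independent of $g$, and put $B=r^{2g}$. We shall require $r$ to exceed finitely many absolute constants. In particular every factor of the form $C^g$ below is at most $B$.

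### 3.2. Classical sources

For $\alpha\in\mathcal A$, $x\in\mathbb R$ and $y\in\mathbb R^g$ define the vector

$$V_\alpha(x,y)=\big(B(y_1-x),\ y_2/b_2^\alpha,\ \dots,\ y_g/b_g^\alpha\big),$$

and, with $|\cdot|$ the Euclidean norm, the closed set

$$\Lambda_\alpha=\{x:\ |V_\alpha(x,y)|\le r\sqrt g\ \text{ for some }y\in\mathcal O^*+\alpha/2\}.$$

We say that a point $z\in\mathbb R^2$ *hits* $\alpha$ if $z_1+\alpha_1^2z_2$ is within $1/B$ of $\Lambda_\alpha$.

**Lemma 1.** *A point of the plane hits at most $2^{g/2}$ of the $2^g$ elements of $\mathcal A$.*

*Proof.* Suppose that $z$ hits $\alpha$, $\beta$ and $\gamma$. Choose $y^\alpha\in\mathcal O^*+\alpha/2$ such that $v^\alpha=V_\alpha(z_1+\alpha_1^2z_2,y^\alpha)$ has length at most $2r\sqrt g$. Do the same for $\beta$ and $\gamma$, and consider

$$d=(\beta^2-\gamma^2)y^\alpha+(\gamma^2-\alpha^2)y^\beta+(\alpha^2-\beta^2)y^\gamma\in\tfrac12\mathcal O^*.$$

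Put $H_l=b_l^\alpha b_l^\beta b_l^\gamma(|v_l^\alpha|+|v_l^\beta|+|v_l^\gamma|)$. For $l\ge2$ we have $|d_l|\le H_l$. The first coordinate $d_1$ is unchanged if we subtract $z_1+\alpha_1^2z_2$ from $y_1^\alpha$, and likewise for $\beta$ and $\gamma$. Hence $|d_1|\le H_1/B$. By (7) and the inequality of the means,

$$\prod_l|2d_l|\le B^{-1}\big(12r(1+D^2)^3\big)^g<D^{-g}$$

for large $r$. Now (5) forces $d=0$.

Since $2y^\alpha\equiv\alpha$ modulo $2\mathcal O^*$, and similarly for $\beta$ and $\gamma$, it follows that

$$(\alpha-\beta)(\beta-\gamma)(\gamma-\alpha)=(\beta^2-\gamma^2)\alpha+(\gamma^2-\alpha^2)\beta+(\alpha^2-\beta^2)\gamma\in2\mathcal O^*.$$

This element belongs to $\mathcal O$, and its product with the odd integer $D^g$ belongs to $2\mathcal O$. So it belongs to $2\mathcal O$ itself. Consequently the elements hit by $z$ occupy at most two residue classes modulo each prime ideal dividing 2. The lemma follows from (4) and the Chinese remainder theorem. ∎

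### 3.3. The quantum state

For $\xi\in\mathcal O$ put $w(\xi)=\exp(-\pi\xi_1^2/B^2-\pi\sum_{l\ge2}\xi_l^2)$. Since $(1+|\xi_1|)w(\xi)^{1/2}\le2B$, inequality (6) gives

$$\sum_{\xi\in\mathcal O}(1+|\xi_1|)w(\xi)\le2\cdot4^gB^2.\tag{9}$$

Let $\chi$ be the positive multiple of $\exp(-\pi x^2/B^8)$ with $L^2$-norm one, and define

$$\Theta_t(x)=\sum_{\xi\in\mathcal O}w(\xi)\exp(2\pi i\xi_1x-\pi it\xi_1^2),\qquad f=\chi\,\Theta_0 .$$

The Fourier transform of $\chi^2$ is positive. So all terms in the expansion of $\|f\|^2$ are positive, and the term with both indices zero gives $\|f\|\ge1$.

**Lemma 2.** *The state $f/\|f\|$ has mean photon number at most $B^{13}$. For every $\alpha\in\mathcal A$, the result at phase $\phi_\alpha$ falls outside $(\cos\phi_\alpha)\Lambda_\alpha$ with probability at most $4B^{-2}$.*

*Proof.* We have $\|\mathbf Q\chi\|\le B^4$ and $\|\mathbf P\chi\|,\|\mathbf P^2\chi\|\le B^{-4}$. By (9), both $\|\mathbf Qf\|$ and $\|\mathbf Pf\|$ are at most $2\cdot4^gB^6$. This proves the first claim.

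Let $t=\alpha_1^2$ and $U_t=\exp(-\pi it\mathbf P^2)$. Then $U_t^*\mathbf QU_t=\mathbf Q+t\mathbf P$, so $X/\cos\phi_\alpha$ has density $|U_tf|^2/\|f\|^2$. Also

$$U_t(e^{2\pi i\xi_1x}\chi)=e^{2\pi i\xi_1x-\pi it\xi_1^2}\,e^{-\pi it(\mathbf P^2+2\xi_1\mathbf P)}\chi .$$

Replacing the last operator by the identity costs at most $2\pi t(1+|\xi_1|)B^{-4}$ in norm. By (7) and (9),

$$\|U_tf-\chi\Theta_t\|\le1/B.\tag{10}$$

For $\zeta\in\mathcal O$, both $\sum_l\zeta_l$ and $\sum_{l<m}\zeta_l\zeta_m$ are integers. Hence $\sum_l\zeta_l^2\equiv\sum_l\zeta_l\pmod2$. Taking $\zeta=\alpha\xi$ gives the key identity

$$\exp(-\pi i\alpha_1^2\xi_1^2)=\exp\Big(-\pi i\sum_l\alpha_l\xi_l\Big)\prod_{l\ge2}\exp(\pi i\alpha_l^2\xi_l^2).$$

Insert this in $\Theta_t$ and apply Poisson summation. The linear phase shifts the dual lattice by $\alpha/2$, and we obtain

$$\Theta_t(x)=\frac B{D^{g/2}}\sum_{y\in\mathcal O^*+\alpha/2}e^{-\pi B^2(y_1-x)^2}\prod_{l\ge2}\frac{\exp\{-\pi y_l^2/(1-i\alpha_l^2)\}}{(1-i\alpha_l^2)^{1/2}}.$$

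The real part of $1/(1-i\alpha_l^2)$ is at least $(b_l^\alpha)^{-2}$. Therefore $|\Theta_t(x)|\le B\sum_y\exp(-\pi|V_\alpha(x,y)|^2)$.

If $x\notin\Lambda_\alpha$, every term has $|V_\alpha(x,y)|^2>r^2g$. Use this bound on one half of the exponent, and (6) and (7) on the other half. For large $r$ we get

$$|\Theta_t(x)|\le Be^{-\pi r^2g/2}\big(4D(1+D^2)\big)^g\le1/B,\qquad x\notin\Lambda_\alpha.$$

Together with (10), this shows that the part of $U_tf$ outside $\Lambda_\alpha$ has norm at most $2/B$. ∎

### 3.4. A test based on one observation

It remains to truncate the state and to allow some freedom in the phases. Recall that $\psi_k$ is the state of exactly $k$ photons.

**Theorem 1.** *There are constants $c>0$ and $N_0$ with the following property. For every $N\ge N_0$ there are a pure state $\rho$ in the span of $\{\psi_k:k<N\}$, a design with density at most $N$, and an event $A$, such that*

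$$P_\rho(A)\ge1-N^{-c},\qquad R_\mu(A)\le N^{-c}\quad\text{for every classical source }\mu .$$

*Proof.* Let $g$ be the largest power of 2 for which $B^{16}=r^{32g}\le N$. For large $N$ we have $g\ge2$ and

$$1/B\le2^{-g/2}\le N^{-c},\qquad c=\frac{\log2}{128\log r}.$$

Put $I_\alpha=[\phi_\alpha,\phi_\alpha+B^{-16}]$. By (8), phases $\phi,\phi'$ from different intervals satisfy $|\sin(\phi-\phi')|\ge4/B$. Let $\nu$ be uniform on the union of these disjoint intervals. Its density is $\pi2^{-g}B^{16}\le N$.

Let $\psi$ be the normalized projection of $f$ on the span of $\{\psi_k:k<B^{15}\}$, and let $\rho$ be the corresponding state. Lemma 2 and Markov's inequality give $\|\psi-f/\|f\|\,\|\le2/B$. For $\phi\in I_\alpha$,

$$\|e^{-i\phi\mathbf N}\psi-e^{-i\phi_\alpha\mathbf N}\psi\|\le B^{15}B^{-16}=1/B.$$

So at any phase in $I_\alpha$ the result falls outside $(\cos\phi_\alpha)\Lambda_\alpha$ with probability at most $(5/B)^2$. Its second moment is at most $B^{15}$. Hence the event

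$$A_0=\bigcup_\alpha\{(x,\phi):\ \phi\in I_\alpha,\ |x|\le B^9,\ x\in(\cos\phi_\alpha)\Lambda_\alpha\}$$

satisfies

$$P_\rho(A_0)\ge1-26B^{-2}.\tag{11}$$

Let $A=\{(x+h,\phi):(x,\phi)\in A_0,\ |h|\le B^{-2}\}$. Then $P_\rho(A)\ge1-1/B$.

To bound the level, fix $z\in\mathbb R^2$. Call $\alpha$ active if $(z\cdot e_\phi,\phi)\in A$ for some $\phi\in I_\alpha$. Suppose that at least two elements are active. Then $z$ has projections of size at most $2B^9$ in two directions with $|\sin(\phi-\phi')|\ge4/B$, and so $|z|\le B^{10}$. The projection $z\cdot e_\phi$ therefore varies by at most $B^{-6}$ on each interval. For an active $\alpha$ it follows that $z\cdot e_{\phi_\alpha}$ is within $2B^{-2}$ of $(\cos\phi_\alpha)\Lambda_\alpha$. Dividing by $\cos\phi_\alpha\ge(1+D^2g)^{-1}$, we see that $z$ hits $\alpha$.

By Lemma 1 at most $2^{g/2}$ elements are active, a bound which also holds when fewer than two are. Thus $\ell(A)\le2^{-g/2}$. ∎

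## 4. Testing with uniform phases

Under the uniform design, the quantum and classical probabilities of the event $A$ are multiplied by the same small factor. Their ratio is still a power of $N$, but the test is useless. We now show that no other state or event does much better. We return to the units of Section 2, and write

$$\langle h\rangle=\frac1\pi\int_0^\pi\!\!\int h(x,\phi)\,dx\,d\phi .$$

### 4.1. A classical approximation

Let $\lambda(x)=\frac12e^{-|x|}$ and write $\bar h=\lambda*h$. This kernel has the properties

$$\bar h''=\bar h-h,\qquad|\bar h'|\le\overline{|h|}.\tag{12}$$

For a given state put $a=\bar p$ and $v=a'/a$. Then $|v|\le1$, so $e^{-|y|}\le a(x+y)/a(x)\le e^{|y|}$. Integrating against a normal density gives

$$G_{1/2}*a\ge a/2,\qquad G_s*a\le3a\quad(0<s\le1).\tag{13}$$

Our classical source is the law of $Z+\sqrt{2T}\,\zeta$. Here $Z$ has the Husimi density of $\rho$, $T$ is standard exponential, $\zeta$ is standard bivariate normal, and the three are independent. Each projection of $\sqrt{2T}\,\zeta$ has characteristic function $1/(1+t^2)$, and hence density $\lambda$. The source therefore has projection densities

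$$q=G_{1/2}*a\ge a/2.\tag{14}$$

By (12), $p/a=1-v^2-v'$, and so $\lambda*(p/a)\le1+|\lambda'*v|\le2$. Consequently

$$\int\frac{p\,\bar h}a\,dx\le2\int h\,dx\qquad\text{for all }h\ge0.\tag{15}$$

### 4.2. Fisher information as a function of the phase

**Lemma 3.** *For every state with $E<\infty$,*

$$\sup_\phi\int\frac{p^2}a\,dx\le4\sqrt E,\qquad\Big\langle\frac{p'^2}a\Big\rangle\le CE.$$

*Proof.* We may assume that the state involves finitely many Hermite functions. Indeed, for the normalized truncations of a general state, $E$ converges, $a$ converges pointwise, and $p$ and $p'$ converge in $L^1(dx)$ uniformly in $\phi$. Fatou's lemma then applies along a subsequence.

For a finite state, $p$, $j$, $\kappa$ and their derivatives are polynomials in $x$ times $e^{-x^2}$. Their convolutions with $\lambda$ or $\lambda'$ are $O(e^{-|x|})$, and $a$ is bounded below by a positive multiple of $e^{-|x|}$, uniformly in $\phi$. This justifies the differentiations and integrations by parts below. All integrals in the proof are over $x$.

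By (2), (12) and Cauchy–Schwarz, $p=a-\lambda'*p'\le a+2\sqrt{a\bar\kappa}$. Using (15), we obtain the first inequality:

$$\int\frac{p^2}a\le1+2\Big(\int\frac{p\bar\kappa}a\Big)^{1/2}\le1+2\sqrt{2E}\le4\sqrt E.\tag{16}$$

For the second, consider the Fisher information $J(\phi)=\int a'^2/a$. Differentiating twice and integrating by parts gives

$$\ddot J=2\int\frac{(\dot a'-v\dot a)^2}a+\int\omega\,\ddot a,\qquad\omega=-2v'-v^2=\frac{2p}a+v^2-2.\tag{17}$$

The conservation laws (3), together with (12), give

$$\dot a'-v\dot a=j+R_1,\qquad\ddot a=-\kappa+\tfrac14p''+R_2,$$

where

$$R_1=-\bar j+v\,\bar j',\qquad R_2=\bar\kappa-\tfrac14(a-p)+(\overline{xp})'.$$

We first bound the remainders. We have $|R_1|\le2\sqrt{a\bar\kappa}$, and hence $|jR_1|/a\le\kappa+p\bar\kappa/a$. By (2) and (15),

$$2\int\frac{(j+R_1)^2}a\le2\int\frac{j^2}a+CE.\tag{18}$$

Next, $|\omega|\le2p/a+2$ and $|R_2|\le p+\lambda*(\kappa+p+|x|p)$. So (15) and (16) give $\int|\omega R_2|\le CE$, and

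$$\int\omega(-\kappa+R_2)\le-2\int\frac{p\kappa}a+CE.\tag{19}$$

Finally, $\omega'=2p'/a-4vp/a+2v(1-v^2)$, so that

$$\frac14\int\omega p''=-\frac14\int\omega'p'\le-\frac12\int\frac{p'^2}a+\int\frac{p|p'|}a+\frac12\int|p'|\le CE.\tag{20}$$

In the last step we used $p|p'|\le\frac12(p^2+p'^2)$, inequality (16), and $\int|p'|\le2\sqrt E$.

Adding (18)–(20) and using (2), we find

$$\ddot J\le2\int\frac{j^2-p\kappa}a+CE\le-\frac12\int\frac{p'^2}a+CE.$$

Since $p(x,\phi+\pi)=p(-x,\phi)$, the function $J$ has period $\pi$. Thus $\ddot J$ has average zero on $[0,\pi]$, which proves the lemma. ∎

### 4.3. Summing over scales

The smoothed state $\rho_s$ is a mixture of states concentrated within distance about $s^{-1/2}$ of their own centres. This allows us to apply Lemma 3 at each scale with the energy appropriate to that scale. Put

$$E_s=\min\{E,1/s\},\qquad E_0=E,$$

where $E=\infty$ is now allowed.

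**Lemma 4.** *For every state and $0<s\le1$, we have $\langle p_s'^2/a\rangle\le CE_s$.*

*Proof.* By (13) it suffices to bound $\langle p_s'^2/\bar p_s\rangle$. Lemma 3, applied to $\rho_s$, bounds this by $C(E+2s)\le CE$. It remains to obtain the bound $C/s$.

Let $k=G_{1/(4s)}^{1/2}$. For $z\in\mathbb R^2$ put

$$K_z=k(\mathbf P-z_2)\,k(\mathbf Q-z_1),\qquad\sigma_z=K_z\rho K_z^*.$$

We have $\int k(x-u)k(y-u)\,du=e^{-s(x-y)^2/2}$. So conjugating by $k(\mathbf Q-z_1)$ and integrating over $z_1$ displaces $\mathbf P$ by a random $N(0,s)$ amount. The other factor does the same for $\mathbf Q$. Hence $\int\sigma_z\,dz=\rho_s$, and

$$\int\operatorname{Tr}\sigma_z(\mathbf P-z_2)^2\,dz=\frac1{4s},\qquad\int\operatorname{Tr}\sigma_z(\mathbf Q-z_1)^2\,dz=\frac1{4s}+s.\tag{21}$$

Let $h_z(x,\phi)$ be the unnormalized density belonging to $\sigma_z$. Displacing a state translates its density at each phase, and so leaves $\langle p'^2/a\rangle$ unchanged. By Lemma 3 and homogeneity, for almost every $z$,

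$$\langle h_z'^2/\bar h_z\rangle\le C\operatorname{Tr}\sigma_z\big[(\mathbf Q-z_1)^2+(\mathbf P-z_2)^2\big].$$

By (2) and (21), $h_z'$ is integrable in $(x,z)$, so $p_s'=\int h_z'\,dz$. Also $\bar p_s=\int\bar h_z\,dz$. Cauchy–Schwarz gives $p_s'^2/\bar p_s\le\int h_z'^2/\bar h_z\,dz$, and (21) finishes the proof. ∎

**Theorem 2.** *Let $\rho$ be a state and let $q$ be the classical density (14). For $0\le s\le1$ with $E_s<\infty$,*

$$\sup_\phi\int\frac{p_s^2}q\,dx\le C\sqrt{E_s},\qquad\Big\langle\frac{p_s^2}q\Big\rangle\le C(1+\log E_s).\tag{22}$$

*In particular, if $\rho$ has mean photon number at most $N$ and $\nu$ is uniform, then*

$$S(\rho,\nu)\le\log\log(N+2)+C.$$

*Proof.* By (14) we may replace $q$ by $a$. Lemma 3 for $\rho_s$, together with (13), gives $\int p_s^2/a\,dx\le12\sqrt{E+2s}$. For $s>0$ we also have $G_s\le2s^{-1/2}\lambda$, so that

$$p_s\le2s^{-1/2}a.\tag{23}$$

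These two bounds prove the first inequality.

For the second, fix $m>0$ and put $W=\min(1/a,m)$, so that $|W'|\le W$. Let $Y(t)=\langle p_t^2W\rangle$ for $0<t\le1$. The heat equation $\partial_tp_t=\frac12p_t''$ and Lemma 4 give

$$-\frac{dY}{dt}=\langle p_t'^2W\rangle+\langle p_tp_t'W'\rangle\le\frac32\Big\langle\frac{p_t'^2}a\Big\rangle+\frac12Y\le CE_t+\frac12Y .$$

By (23), $Y(1)\le2$. Gronwall's inequality yields, for $s>0$,

$$Y(s)\le C\Big(1+\int_s^1\min\{E,1/t\}\,dt\Big)\le C(2+\log E_s).$$

Now let $m\to\infty$. The case $s=0$ follows by Fatou's lemma, and the bound on $S$ follows from (1). ∎

**Corollary 1.** *Let $\rho$ have mean photon number at most $N$, and take $n$ independent observations with uniform phases. Any test of the classical model at level $\varepsilon$ has power at most $\{\varepsilon\,(C\log(N+2))^n\}^{1/2}$ against $\rho$.*

*Proof.* Apply Cauchy–Schwarz to the product likelihood ratio, and use (22) with $s=0$. ∎

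To reach power $1/2$ at a small level $\varepsilon$ with one observation, the uniform design thus needs at least $e^{c/\varepsilon}$ photons. By Theorem 1, $\varepsilon^{-C}$ photons suffice with a suitable design.

## 5. Noisy observations

A detector of efficiency $\eta$ reports $\sqrt\eta X+\sqrt{(1-\eta)/2}\,\zeta$, where $\zeta$ is an independent standard normal variable. After division by $\sqrt\eta$ the result has density $p_s$, with $s=(1-\eta)/(2\eta)$. We define the strength as before, using this density in place of $p$. The classical model already includes classical sources seen through noisy detectors, since Gaussian noise can be absorbed in $\mu$.

For $\eta\le1/2$ we have $s\ge1/2$, and the strength is zero for all states and designs by Section 2.2. For $\eta>1/2$, let $S^*(N,\eta,M)$ be the supremum of the strength over states with mean photon number at most $N$ and designs with density at most $M$. The values $N=\infty$ and $M=\infty$ mean that the corresponding restriction is dropped.

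**Theorem 3.** *Let $1/2<\eta\le1$ and $1\le M\le\infty$, and suppose that*

$$L=2+\min\Big\{N,\frac\eta{1-\eta}\Big\}$$

*is finite. Then*

$$c\log\min\{L,M\}-C\ \le\ S^*(N,\eta,M)\ \le\ \min\Big\{\tfrac12\log L,\ \log M+\log\log L\Big\}+C .$$

*Proof.* We have $E_s\le2L$. The two upper bounds therefore follow from (1) and the two inequalities in (22).

For the lower bound put $T=\min\{L-2,M\}$. By increasing $C$ we may assume that $T$ is large. Take the state, design and event of Theorem 1, with $T$ in place of $N$. In the units of Section 3 the noise has variance at most $1/T\le B^{-16}$. It thus exceeds $B^{-2}$ in absolute value with probability at most $B^{-12}$. By (11) and the definition of $A$, the noisy observation lies in $A$ with probability at least $1-27B^{-2}\ge1-T^{-c}$. The level is still at most $T^{-c}$, and (1) completes the proof. ∎

With an unrestricted design, the greatest strength is therefore of exact order $\log N$ for ideal detectors. With no bound on the photon number, it is of exact order $\log\{1/(1-\eta)\}$ as $\eta\to1$. The second upper bound shows that finely tuned phases are necessary: a strength of order $\log L$ requires $M$ to be at least a power of $L$.

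## 6. Concluding remarks

We have determined the order of the greatest evidence against classical tomography that one homodyne observation can carry, and shown that uniform phases give exponentially less. Three questions remain open.

* *Uniform phases.* We have no unbounded lower bound to set against $\log\log N$. Is $S(\rho,\nu)$ bounded by an absolute constant when $\nu$ is uniform? The logarithm in (22) arises from adding a bounded contribution at every scale, and we do not know whether one state can make all these contributions large together.

* *The constant.* The exponent $c$ in Theorem 1 is very small, and we have not tried to improve the coefficient $1/2$ in Theorem 3. We do not know whether $S^*(N,1,\infty)/\log N$ converges.

* *Small experiments.* Our states are far beyond what can be prepared. The arithmetic obstruction is already present in $\mathbb Q(\sqrt5)$, with the four phases given by $\tan\phi\in\{0,1,\tau^2,\tau^4\}$, where $\tau$ is the golden ratio. It would be useful to compute the greatest strength of this design at realistic photon numbers and efficiencies.

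## References

Artiles, L. M., Gill, R. D. and Guţă, M. I. (2005) An invitation to quantum tomography. *J. R. Statist. Soc.* B, **67**, 109–134. arXiv:math/0405595.

Banaszczyk, W. (1993) New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, **296**, 625–635.

Bennett, J., Gutiérrez, S., Nakamura, S. and Oliveira, I. (2024) A phase-space approach to weighted Fourier extension inequalities. arXiv:2406.14886.

Bennett, J., Kovač, V., Nakamura, S. and Oliveira, I. (2026) Rectangles, triangles and Schrödinger waves. arXiv:2606.30178.

Bloom, T. F., Sawin, W., Schildkraut, C. and Zhelezov, D. (2026) The sum-product conjecture is false for real numbers. arXiv:2605.28781.

Cairo, H. (2025) A counterexample to the Mizohata–Takeuchi conjecture. arXiv:2502.06137.

Cairo, H., Gottlieb Fenves, I., Kovač, V., Oliveira, I., Zakharov, D. and Zhang, R. (2026) Power loss for the local Mizohata–Takeuchi estimate on smooth hypersurfaces. arXiv:2611.22465.

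Cairo, H. and Zhang, R. (2025) Power loss for the Mizohata–Takeuchi conjecture on $C^k$ convex hypersurfaces. arXiv:2512.08064.

Carbery, A., Iliopoulou, M. and Wang, H. (2024) Some sharp inequalities of Mizohata–Takeuchi-type. *Rev. Mat. Iberoam.*, **40**, 1387–1418.

van Dam, W., Gill, R. D. and Grünwald, P. D. (2005) The statistical strength of nonlocality proofs. *IEEE Trans. Inform. Theory*, **51**, 2812–2835.

Fresta, L., Borregaard, J. and Sørensen, A. S. (2015) Elementary test for non-classicality based on measurements of position and momentum. arXiv:1508.00828.

Gottesman, D., Kitaev, A. and Preskill, J. (2001) Encoding a qubit in an oscillator. *Phys. Rev.* A, **64**, 012310.

Leonhardt, U. (1997) *Measuring the Quantum State of Light*. Cambridge University Press.

Meyer, Y. (1972) *Algebraic Numbers and Harmonic Analysis*. North-Holland.

Planchon, F. and Vega, L. (2009) Bilinear virial identities and applications. *Ann. Sci. Éc. Norm. Supér.*, **42**, 261–290.

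Roquette, P. (1967) On class field towers. In *Algebraic Number Theory* (eds J. W. S. Cassels and A. Fröhlich), pp. 231–249. Academic Press.

Schippa, R. (2026) Weighted decoupling inequalities via fractal bilinear Kakeya estimates. arXiv:2610.32655.

Semenov, A. A. and Klimov, A. B. (2020) Dual form of the phase-space classical simulation problem in quantum optics. arXiv:2009.05843.

Tsirelson, B. (2006) How often is the coordinate of a harmonic oscillator positive? arXiv:quant-ph/0611147.

Zaw, L. H. and Scarani, V. (2024) All three-angle variants of Tsirelson's precession protocol, and improved bounds for wedge integrals of Wigner functions. arXiv:2411.03132.
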